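\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\mbB}{\mathbf{B}}
\newcommand{\mbH}{\mathbf{H}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\mbp}{\mathbf{p}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Unified It\^o and Rough Path\\ Maximum Principle}
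\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lew recently proved a Pontryagin maximum principle (PMP) for stochastic control
with equality constraints in expectation, in which the It\^o adjoint is the
conditional expectation of a pathwise rough adjoint. We give a short proof of this
theorem in full generality. The main observation is that the Brownian filtration
makes the problem convex: the vectors of expected costs and constraint values,
taken over controls that agree with the optimal one near time zero, form a convex
set. A separating hyperplane therefore gives the multipliers before anything is
differentiated. One explicit formula gives both adjoints, and one quadratic
estimate gives the maximality condition. The proof needs neither Brouwer's theorem
nor Ekeland's principle, and it uses no Lebesgue points, no first-order expansion
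of the state, and no moment bounds for rough differential equations. In a separate
section we also prove Lew's companion PMP for Gaussian rough paths.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and Main Results}

The stochastic Pontryagin maximum principle (PMP) comes in two forms. In It\^o
calculus, the adjoint is adapted and solves a backward stochastic differential
equation \cite{Bismut1978,Yong1999}. In rough path theory, it is computed for each
realization of the noise and depends on the future \cite{Diehl2017,Lew2026}. Lew
\cite{LewUnified} showed that, for Brownian noise and adapted controls, both forms
hold with the same multipliers, and the first adjoint is the conditional
expectation of the second.

His proof has two parts. The first is the It\^o PMP with equality constraints. It
places several needle variations at Lebesgue times, expands the state to first
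order using \cite{Bonalli2022}, and obtains multipliers from a covering lemma based
on Brouwer's theorem. (The usual alternative applies Ekeland's principle and passes
to the limit along nearly optimal controls \cite{Peng1990,Yong1999}.) The second
part builds the rough adjoint from estimates for Gaussian rough differential
equations (RDEs), and compares the adjoints through two tangent equations and two
duality identities.

We shorten both parts. The constraints are removed at the outset, by letting an
event of the early Brownian path choose between two controls. Pfeiffer
\cite{Pfeiffer2020} used such a switch to show that the \emph{closure} of the set
of reachable laws is convex, and deduced multipliers for qualified inequality
constraints. Approximations of this kind need not preserve equality constraints, as
pointed out in \cite{PfeifferTanZhou2021}. We select the event by Lyapunov's
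convexity theorem, which makes the mixture exact. A related exact result for
atomless Markov decision processes is due to Feinberg and Piunovskiy
\cite{Feinberg2002}. We have not seen this argument used to prove the constrained
stochastic PMP.

The other ingredients are known. The variation of constants formula for the It\^o
adjoint is classical \cite[Section 7.2]{Yong1999}. Its rough counterpart is derived
from the duality identities in \cite[Remark 3.8]{LewUnified}; here it is the
definition. For state-independent diffusions, Mei and Taghvaei \cite{Mei2026}
already read off the conditional expectation identity from these two formulas. The
use of rough paths to insert anticipating initial data appears in
\cite{CoutinFrizVictoir2007}. Pairing the adjoint with the true difference of two
states, instead of a linearization, is Rozonoer's increment method
\cite{Rozonoer1959}.

\paragraph{Problem setting and main results.}
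Let $U\subseteq\R^m$ be any set, and let $\U=L^2_\F([0,T]\times\Omega,U)$ consist
of the square integrable, progressively measurable, $U$-valued processes. Given a
random rough path $\mbB$ over a $d$-dimensional process $B$, the state $x=x^u$ of a
control $u\in\U$ is the pathwise solution in $\R^n$ of
\begin{equation}\label{eq:rough}
\dd x_t=\mbb(t,x_t,u_t)\dd t+\sigma(t,x_t)\dd\mbB_t,\qquad x_0=\bar x_0 .
\end{equation}
With $h$ taking values in $\R^r$, the problem is
\begin{equation}\label{OCP}\tag{OCP}
\min_{u\in\U}\ \E\bigg[\int_0^Tf(t,x^u_t,u_t)\dd t+g(x^u_T)\bigg]
\quad\text{subject to}\quad \E[h(x^u_T)]=0 .
\end{equation}
Writing $\sigma^1,\dots,\sigma^d$ for the columns of $\sigma$, the rough
Hamiltonian is
\[
\mbH(t,x,u,\mbp,\fp_0)=\mbp\cdot\mbb(t,x,u)+\fp_0f(t,x,u).
\]

\paragraph{Rough PMP.}
The companion result of \cite{LewUnified} allows general Gaussian noise.

\begin{theorem}[Rough stochastic PMP {\cite[Theorem 1.1]{LewUnified}}]\label{thm:rough}
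Suppose that Assumption~\ref{ass:rough} holds and that $(x,u)$ solves \eqref{OCP}.
There are a nonzero $\fp=(\fp_0,\dots,\fp_r)$ with $\fp_0\in\{-1,0\}$ and a process
$\mbp\in L^2(\Omega,C([0,T],\R^n))$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Adjoint equation}: almost surely,
\begin{equation}\label{eq:adj:rough}
\dd\mbp_t=-\nabla_x\mbH(t,x_t,u_t,\mbp_t,\fp_0)\dd t
-\sum_{j}\nabla_x\sigma^j(t,x_t)^\top\mbp_t\dd\mbB^j_t .
\end{equation}
\item \textbf{Transversality}:
$\mbp_T=\fp_0\nabla g(x_T)+\sum_{i=1}^r\fp_i\nabla h_i(x_T)$ almost surely.
\item \textbf{Maximality}: $(\dd t\otimes\Prob)$-almost everywhere, $u_t$ maximizes
$\mbH(t,x_t,\cdot\,,\E[\mbp_t\mid\F_t],\fp_0)$ over $U$.
\end{enumerate}
\end{theorem}

\paragraph{Unified PMP.}
For the main theorem, $\mbB$ is the Stratonovich lift of a Brownian motion and
$\mbb=b-\frac12\sum_j\nabla_x\sigma^j\,\sigma^j$. The state then also solves
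\begin{equation}\label{eq:ito}
\dd x_t=b(t,x_t,u_t)\dd t+\sigma(t,x_t)\dd B_t,\qquad x_0=\bar x_0,
\end{equation}
and the It\^o Hamiltonian is
\[
H(t,x,u,p,q,\fp_0)=p\cdot b(t,x,u)+\fp_0f(t,x,u)+\sum_jq^j\cdot\sigma^j(t,x).
\]

\begin{theorem}[Unified stochastic PMP {\cite[Theorem 1.2]{LewUnified}}]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and that $(x,u)$ solves \eqref{OCP}.
There are a nonzero $\fp=(\fp_0,\dots,\fp_r)$ with $\fp_0\in\{-1,0\}$ and processes
\[
p\in L^2_\F(\Omega,C([0,T],\R^n)),\quad
q\in L^2_\F([0,T]\times\Omega,\R^{n\times d}),\quad
\mbp\in L^2(\Omega,C([0,T],\R^n))
\]
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Adjoint equations}: $\mbp$ solves \eqref{eq:adj:rough}, and
\begin{equation}\label{eq:adj:ito}
\dd p_t=-\nabla_xH(t,x_t,u_t,p_t,q_t,\fp_0)\dd t+q_t\dd B_t .
\end{equation}
\item \textbf{Transversality}:
$p_T=\mbp_T=\fp_0\nabla g(x_T)+\sum_{i=1}^r\fp_i\nabla h_i(x_T)$ almost surely.
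\item \textbf{Maximality}: $(\dd t\otimes\Prob)$-almost everywhere, $u_t$ maximizes
over $U$ both
\[
H(t,x_t,\cdot\,,p_t,q_t,\fp_0)\qquad\text{and}\qquad
\mbH(t,x_t,\cdot\,,\E[\mbp_t\mid\F_t],\fp_0).
\]
\item \textbf{Conditional bridge}: $p_t=\E[\mbp_t\mid\F_t]$ almost surely for each
$t$, and hence $(\dd t\otimes\Prob)$-almost everywhere.
\end{enumerate}
\end{theorem}

The hypotheses of \cite{LewUnified} imply ours. In particular, the Lipschitz
dependence on the control assumed there is not needed.

\paragraph{Paper outline.}
Section~\ref{sec:background} states the standard results that we use.
Section~\ref{sec:main} proves Theorem~\ref{thm:main} from three lemmas, which give
the multipliers, the adjoints, and the increment formula. Section~\ref{sec:rough}
proves Theorem~\ref{thm:rough}. A reader interested only in the main theorem can
skip Sections~\ref{sec:gauss} and~\ref{sec:rough}.

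\section{Background}\label{sec:background}

\textbf{Notations.}
The space $(\Omega,\F,(\F_t),\Prob)$ is complete and satisfies the usual
conditions. A subscript $\F$ on a space of processes indicates progressive
measurability. As a process, $\E[\mbp_t\mid\F_t]$ denotes the optional projection.
We write $|\cdot|$ for Euclidean norms and lengths of intervals, $\|\cdot\|_\infty$
for the supremum in time, and $Y_{s,t}=Y_t-Y_s$. The symbol $\nabla$ is the
Jacobian in the space variable, except that gradients of scalar functions are
columns. The class $C^k_b$ consists of the $C^k$ maps that are bounded together
with their derivatives up to order $k$. Constants $C$ are deterministic and may
change from line to line. They never depend on the comparison controls or on
$\varepsilon$.

\subsection{It\^o SDEs}

By the \emph{Brownian setting} we mean that $B$ is a Brownian motion, and that
$(\F_t)$ is the usual augmentation of the filtration generated by $B$ and an
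independent initial $\sigma$-algebra. Besides It\^o's formula and the
Burkholder--Davis--Gundy (BDG) inequalities, we use two facts in this setting.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I:sde} An SDE whose coefficients are progressively measurable,
uniformly Lipschitz in the state and bounded at the origin has a unique solution
$Y$. If $Y_0\in L^k$ with $2\le k<\infty$, then $\|Y\|_\infty\in L^k$
\cite[Section 1.6]{Yong1999}.
\item\label{I:rep} Every square integrable martingale has a version of the form
$M_0+\int_0^\cdot\mu\dd B$, with $\mu\in L^2_\F$ \cite[Section III.4]{Jacod2003}.
\end{enumerate}

\subsection{Rough SDEs}

We use the language of controlled paths \cite{FrizHairer2020,FrizZhang2018}. Fix
$\kappa\in(2,3)$ and let $\|\cdot\|_\kappa$ denote $\kappa$-variation. Let
$\mbB=(B,\bB)$ be a geometric rough path, so that
$\|B\|_\kappa+\|\bB\|_{\kappa/2}<\infty$. A continuous path $Y$ is
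\emph{controlled}, with continuous derivative $Y'$, if $\|Y'\|_\kappa$ and
$\|R^Y\|_{\kappa/2}$ are finite, where $R^Y_{s,t}=Y_{s,t}-Y'_sB_{s,t}$. Its rough
integral is the limit of the sums $\sum(Y_sB_{s,t}+Y'_s\bB_{s,t})$ over partitions
with vanishing mesh. If $F$ is $C^2$, then $F(\cdot,Y)$ is controlled with
derivative $\nabla F(\cdot,Y)Y'$. The notation $\dd Z=a\dd t+Y\dd\mbB$ includes the
convention $Z'=Y$.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R:rde} If $\beta(t,y)$ is bounded, measurable and uniformly Lipschitz
in $y$, and $\sigma\in C^3_b$, then
$\dd Y=\beta(t,Y)\dd t+\sigma(t,Y)\dd\mbB$ has exactly one solution from each
initial point \cite[Theorem 3.9]{Lew2026}. With
$\beta(t,y)=\mbb(t,y,u_t(\omega))$, this gives \eqref{eq:rough} its meaning.
\item\label{R:semi} If $W$ is a continuous vector semimartingale, then almost surely
$W$ has finite $\kappa$-variation and $(s,t)\mapsto\int_s^tW_{s,\tau}\otimes\dd W_\tau$
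has finite $\kappa/2$-variation \cite{CoutinLejay2005},
\cite[Chapter 14]{FrizVictoir2010}.
\end{enumerate}
In the Brownian setting, $\bB_{s,t}=\int_s^tB_{s,\tau}\otimes\dd B_\tau+\frac12(t-s)\mathrm{Id}$.
The following conversion rule is standard (compare
\cite[Chapter 5]{FrizHairer2020}). We include the proof because our drifts are
random.

\begin{lemma}[It\^o-rough conversion]\label{lem:convert}
In the Brownian setting, let $Y$ be an It\^o process with
$\dd Y=a\dd t+V(t,Y)\dd B$, where $V$ is $C^2$. Then, almost surely,
\[
\dd Y=\Big(a-\tfrac12\sum_j(\nabla V^j\,V^j)(t,Y)\Big)\dd t+V(t,Y)\dd\mbB .
\]
\end{lemma}

\begin{proof}
The process $W=V(\cdot,Y)$ is a continuous semimartingale, and
$Y_{s,t}-W_sB_{s,t}=\int_s^ta\dd\tau+\int_s^tW_{s,\tau}\dd B_\tau$. By \ref{R:semi}
for the pair $(W,B)$, the path $Y$ is controlled with $Y'=W$. So $W$ is controlled
with $W'=(\nabla V\,V)(\cdot,Y)$. Put
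$\bar\bB_{s,t}=\bB_{s,t}-\frac12(t-s)\mathrm{Id}$. Along deterministic partitions,
the sums defining $\int W\dd\mbB$ are
\[
\sum W_sB_{s,t}+\tfrac12\sum\sum_j(\nabla V^j\,V^j)(s,Y_s)(t-s)+\sum W'_s\bar\bB_{s,t}.
\]
The first two converge in probability to the It\^o integral and to the correction
term. The variable $\bar\bB_{s,t}$ is centered, independent of $\F_s$, and has
variance $O(|t-s|^2)$. By orthogonality, the third sum tends to $0$ in $L^2$ if
$W'_s$ is replaced by $W'_s\one_{|W'_s|\le K}$. Since $\|W'\|_\infty<\infty$ almost
surely, the sum itself tends to $0$ in probability.
\end{proof}

\subsection{Lyapunov's convexity theorem}

We need the following form of the theorem, and recall Lindenstrauss's proof
\cite{Lindenstrauss1966}.

\begin{lemma}[Lyapunov]\label{lem:lyapunov}
Let $\Prob$ be atomless on a $\sigma$-algebra $\mathcal G\subseteq\F$. For
$X\in L^2(\Omega,\R^k)$ and $\theta\in[0,1]$, there is $E\in\mathcal G$ with
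$\E[\one_EX]=\theta\,\E[X]$.
\end{lemma}

\begin{proof}
The $\mathcal G$-measurable $\chi:\Omega\to[0,1]$ with $\E[\chi X]=\theta\,\E[X]$
form a weakly compact convex subset of $L^2$ containing the constant $\theta$. Let
$\chi$ be an extreme point. If $\chi$ is not an indicator, then for some $\eta>0$
the event $\{\eta\le\chi\le1-\eta\}$ splits into $k+1$ non-null events of
$\mathcal G$. Some nonzero linear combination $\zeta$ of their indicators satisfies
$\E[\zeta X]=0$ and $|\zeta|\le\eta$. Then $\chi\pm\zeta$ both lie in the set, a
contradiction.
\end{proof}

\subsection{Gaussian rough paths and further rough calculus}\label{sec:gauss}

This subsection is used only for Theorem~\ref{thm:rough}. Let $B$ be a centered
continuous Gaussian process with independent components, whose covariance has
finite two-dimensional $\rho$-variation for some $\rho\in[1,\frac32)$. The mixed
variation condition of \cite{LewUnified} implies this. For $\kappa\in(2\rho,3)$,
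the natural lift $\mbB$ of $B$ is called an \emph{enhanced Gaussian process}
\cite[Theorem 15.33]{FrizVictoir2010}. Given $\alpha\in(0,1]$, call an interval $I$
\emph{short} if $|I|+\|B\|_{\kappa,I}+\|\bB\|_{\kappa/2,I}\le\alpha$.
\begin{enumerate}[label=(R\arabic*),start=3]
\item\label{R:cll} For each $\alpha$ there is a random integer $N\ge1$, with
$\E[e^{cN}]<\infty$ for all $c$, such that $[0,T]$ almost surely splits into at most
$N$ short intervals \cite{CassLittererLyons2013}, \cite[Section 3]{FrizRiedel2013}.
(Refine the greedy partition in those papers by a uniform grid.)
\item\label{R:sew} For controlled $Y$, with all norms taken on $[s,t]$
\cite[Proposition 2.6]{FrizZhang2018},
\[
\Big|\int_s^tY\dd\mbB-Y_sB_{s,t}-Y'_s\bB_{s,t}\Big|
\le C\big(\|R^Y\|_{\kappa/2}\|B\|_\kappa+\|Y'\|_\kappa\|\bB\|_{\kappa/2}\big).
\]
\item\label{R:prod} Two paths of the form $\dd Z=a\dd t+Y\dd\mbB$, with $a$
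integrable and $Y$ controlled, obey the classical product rule
\cite[Theorem 7.7]{FrizHairer2020}.
\item\label{R:lin} If $A$ is bounded and measurable and $\Sigma$ is controlled, then
$\dd Z=AZ\dd t+\Sigma Z\dd\mbB$ has exactly one solution from each initial point
\cite[Theorem 3.10]{Lew2026}.
\end{enumerate}

\section{Proof of the Unified Stochastic PMP}\label{sec:main}

\begin{assumption}\label{ass:main}
We are in the Brownian setting, $\mbB$ is the Stratonovich lift, and:
\begin{enumerate}[label=(\alph*)]
\item $\bar x_0\in L^2(\Omega,\R^n)$ is $\F_0$-measurable, and
$\sigma\in C^4_b([0,T]\times\R^n,\R^{n\times d})$.
\item The maps $b$ and $f$ are measurable in $t$. For almost every $t$, they are
continuous in $(x,u)$ and $C^1$ in $x$. Uniformly over these $t$ and over $u\in U$,
the maps $b,f,\nabla b,\nabla f$ are bounded and $\nabla b,\nabla f$ are Lipschitz
in $x$.
\item The maps $g$ and $h$ are $C^1$, with bounded Lipschitz derivatives.
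\end{enumerate}
\end{assumption}

After changing $b$ and $f$ on a null set of times, (b) holds for every $t$. For each
control, \ref{I:sde} gives a square integrable solution of \eqref{eq:ito}. By
Lemma~\ref{lem:convert} and \ref{R:rde}, it is the state defined by
\eqref{eq:rough}. For $v\in\U$, collect the cost and the constraints in
\begin{equation}\label{eq:J}
\cJ(v)=\Big(\int_0^Tf(t,x^v_t,v_t)\dd t+g(x^v_T),\ h(x^v_T)\Big)\in L^2(\Omega,\R^{1+r}),
\qquad J(v)=\E[\cJ(v)].
\end{equation}
Let $e_0=(1,0,\dots,0)$ be the cost direction, and fix an optimal pair $(x,u)$.
Optimality says that
\begin{equation}\label{eq:opt}
J(v)\ne J(u)-se_0\qquad\text{for all }v\in\U\text{ and }s>0 .
\end{equation}

\subsection{Multipliers}

Let $\U_0$ be the set of $v\in\U$ that equal $u$ on $[0,\tau]\times\Omega$ for some
$\tau\in(0,T]$.

\begin{lemma}[Convexity]\label{lem:convex}
The set $J(\U_0)$ is convex. Consequently, there is a nonzero $\fp\in\R^{1+r}$ with
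$\fp_0\in\{-1,0\}$ such that
\begin{equation}\label{eq:lagrange}
\fp\cdot J(v)\le\fp\cdot J(u)\qquad\text{for all }v\in\U_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v,w\in\U_0$ both equal $u$ up to time $\tau>0$, and let $\theta\in[0,1]$. Since
$B_\tau$ has a continuous law, $\Prob$ is atomless on $\F_\tau$.
Lemma~\ref{lem:lyapunov} gives $E\in\F_\tau$ with
\[
\E\big[\one_E(\cJ(v)-\cJ(w))\big]=\theta\,(J(v)-J(w)).
\]
The control $z=\one_Ev+\one_{E^c}w$ equals $u$ up to time $\tau$, and $E$ is known
from then on. Hence $z\in\U_0$. The state is computed separately for each $\omega$,
so $\cJ(z)=\one_E\cJ(v)+\one_{E^c}\cJ(w)$. Therefore
$J(z)=\theta J(v)+(1-\theta)J(w)$.

By \eqref{eq:opt}, the convex set $J(\U_0)$ misses the ray $\{J(u)-se_0:s>0\}$.
Separation in $\R^{1+r}$ gives $\fp\ne0$ with
$\fp\cdot J(v)\le\fp\cdot J(u)-s\fp_0$ for all $v\in\U_0$ and $s>0$. Taking $v=u$
shows that $\fp_0\le0$. Let $s\to0$, and rescale $\fp$ if $\fp_0<0$.
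\end{proof}

Fix this $\fp$, and put $G=\fp_0g+\sum_{i=1}^r\fp_ih_i$.

\subsection{Adjoint processes and conditional bridge}

\begin{lemma}[Adjoints]\label{lem:adjoint}
There are $p,q,\mbp$, in the spaces of Theorem~\ref{thm:main}, that satisfy (i),
(ii) and (iv).
\end{lemma}

\begin{proof}
We sum over $j=1,\dots,d$ in every differential and drift below. Consider the
bounded progressively measurable processes
\[
A_t=\nabla b(t,x_t,u_t)^\top,\qquad S^j_t=\nabla\sigma^j(t,x_t)^\top,\qquad
c_t=\fp_0\nabla f(t,x_t,u_t),
\]
and the matrix solutions, started at the identity, of
\[
\dd\Phi=\Phi A\dd t+\Phi S^j\dd B^j,\qquad
\dd\Psi=-(A-S^jS^j)\Psi\dd t-S^j\Psi\dd B^j .
\]
It\^o's formula gives $\dd(\Phi\Psi)=0$, so $\Psi=\Phi^{-1}$. Set
$\Lambda_t=\int_0^t\Phi_sc_s\dd s$ and $\xi=\Phi_T\nabla G(x_T)+\Lambda_T$, and
define
\begin{equation}\label{eq:formula}
\boxed{\ \mbp_t=\Psi_t\big(\xi-\Lambda_t\big),\qquad
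p_t=\Psi_t\big(\E[\xi\mid\F_t]-\Lambda_t\big).\ }
\end{equation}
By \ref{I:sde} and Doob's inequality, $\xi$ and the suprema of $\Phi,\Psi,\mbp,p$
have moments of all orders. Both $\mbp_T$ and $p_T$ equal $\nabla G(x_T)$, which is
(ii). The bridge (iv) holds because $\Psi$ and $\Lambda$ are adapted.

Both adjoint equations come from one computation. If $\dd M=\mu^j\dd B^j$, then
It\^o's formula shows that $P=\Psi(M-\Lambda)$ satisfies
\begin{equation}\label{eq:P}
\dd P=-(AP+c+S^jQ^j)\dd t+Q^j\dd B^j,\qquad\text{where } Q^j=\Psi\mu^j-S^jP .
\end{equation}

\emph{The It\^o equation.} Take $M_t=\E[\xi\mid\F_t]$, using \ref{I:rep}, and let
$q=Q$. Then \eqref{eq:P} is \eqref{eq:adj:ito}. By BDG, $\int_0^T|\mu|^2\dd t$ has
moments of all orders, so $q\in L^2_\F$.

\emph{The rough equation.} Take $M$ equal to a constant $z\in\R^n$, so that
$P=P^z:=\Psi(z-\Lambda)$ and $Q^j=-S^jP$. Apply Lemma~\ref{lem:convert} to the pair
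$(x,P)$, with $V^j=(\sigma^j,-\nabla\sigma^{j\top}P)$. The second component of
$\nabla V^j\,V^j$ is $(S^jS^j-\Gamma^j)P$, where
$\Gamma^j=\sum_k\sigma^j_k\,\partial_k\nabla\sigma^{j\top}$ is evaluated at
$(t,x_t)$. Hence
\[
\dd P=-\Big(\big(A-\tfrac12(S^jS^j+\Gamma^j)\big)P+c\Big)\dd t-S^jP\dd\mbB^j .
\]
Second derivatives commute, so
$S^jS^j+\Gamma^j=\nabla(\nabla\sigma^j\,\sigma^j)^\top$. The matrix in the drift is
thus $\nabla\mbb^\top$, and $P^z$ solves \eqref{eq:adj:rough} almost surely. Discard
the null sets belonging to $z=0$ and to the $n$ basis vectors. For each remaining
$\omega$, the solutions of \eqref{eq:adj:rough} form an affine space and
$z\mapsto P^z(\omega)$ is affine. So $P^z(\omega)$ is a solution for every $z$, and
the choice $z=\xi(\omega)$ gives $\mbp(\omega)$.
\end{proof}

\subsection{Increment formula}

For $y\in\R^n$ and $a\in U$, abbreviate
\[
H_t(y,a)=H(t,y,a,p_t,q_t,\fp_0),\qquad \Delta_t(a)=H_t(x_t,a)-H_t(x_t,u_t).
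\]
The terms containing $q$ cancel in $\Delta_t$, so $|\Delta_t(a)|\le C(1+|p_t|)$.

\begin{lemma}[Increment formula]\label{lem:increment}
If $v\in\U$ equals $u$ outside $I\times\Omega$, where $I$ is an interval of length
$\varepsilon$, then
\[
\Big|\,\fp\cdot(J(v)-J(u))-\E\int_I\Delta_t(v_t)\dd t\,\Big|\le C\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
Let $y=x^v$ and $\delta=y-x$. Then $\delta_0=0$, the drift of $\delta$ is bounded by
$C(|\delta|+\one_I)$, and its diffusion coefficient is bounded by $C|\delta|$. Both
are also bounded by a constant, so $\|\delta\|_\infty\in L^4$. BDG and Gronwall's
lemma give
\begin{equation}\label{eq:stability}
\E\|\delta\|_\infty^4\le C\varepsilon^4 .
\end{equation}
Apply It\^o's formula to $p\cdot\delta$. The stochastic integral has mean zero,
because the square root of its quadratic variation is at most
$C\|\delta\|_\infty(\|p\|_\infty+\|q\|_{L^2[0,T]})\in L^1$. Thus
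\begin{multline*}
\E\Big[\nabla G(x_T)\cdot\delta_T+\fp_0\int_0^T\big(f(t,y_t,v_t)-f(t,x_t,u_t)\big)\dd t\Big]\\
=\E\int_0^T\big(H_t(y_t,v_t)-H_t(x_t,u_t)-\nabla H_t(x_t,u_t)\cdot\delta_t\big)\dd t .
\end{multline*}
The difference to be estimated therefore equals $\E[\cR]$, where
\begin{equation}\label{eq:remainder}
\begin{split}
\cR={}&G(y_T)-G(x_T)-\nabla G(x_T)\cdot\delta_T\\
&+\int_0^T\big(H_t(y_t,v_t)-H_t(x_t,v_t)-\nabla H_t(x_t,v_t)\cdot\delta_t\big)\dd t\\
&+\int_I\big(\nabla H_t(x_t,v_t)-\nabla H_t(x_t,u_t)\big)\cdot\delta_t\dd t .
\end{split}
\end{equation}
The first two lines are Taylor remainders of functions with Lipschitz gradients,
and $q$ cancels in the third. Hence
\begin{equation}\label{eq:remainder:bound}
|\cR|\le C\big(1+\|p\|_\infty+\|q\|_{L^2[0,T]}\big)
\big(\|\delta\|_\infty^2+\varepsilon\|\delta\|_\infty\big).
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:stability} give
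$\E|\cR|\le C\varepsilon^2$.
\end{proof}

\subsection{Proof of the PMP}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (iii) remains. Let $v\in\U$, and cut $(0,T]$ into $L$ equal intervals
$I_k=((k-1)T/L,\,kT/L]$. For $k\ge2$, the control equal to $v$ on $I_k$ and to $u$
elsewhere lies in $\U_0$. By \eqref{eq:lagrange} and Lemma~\ref{lem:increment},
$\E\int_{I_k}\Delta_t(v_t)\dd t\le C/L^2$. Summing over $k=2,\dots,L$ and letting
$L\to\infty$ gives
\begin{equation}\label{eq:integral}
\E\int_0^T\Delta_t(v_t)\dd t\le0\qquad\text{for all }v\in\U .
\end{equation}
Given $a\in U$, let $v=a$ on the progressively measurable set $\{\Delta_t(a)>0\}$
and $v=u$ elsewhere. Then \eqref{eq:integral} shows that this set is
$(\dd t\otimes\Prob)$-null. Let $a$ run through a countable dense subset of $U$.
Since $\Delta_t$ is continuous on $U$, we get $\sup_U\Delta_t\le0$ almost
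everywhere, which is the It\^o maximality condition.

Finally, $H(t,x_t,a,p_t,q_t,\fp_0)-\mbH(t,x_t,a,p_t,\fp_0)$ does not depend on $a$.
The rough maximality condition follows from this and (iv).
\end{proof}

\begin{remark}[A global conclusion]\label{rem:global}
Inequality \eqref{eq:lagrange} extends to every $v\in\U$. Indeed, replace $v$ by $u$
on $[0,\varepsilon]$, note that \eqref{eq:stability} holds for any two controls that
agree outside $I\times\Omega$, and let $\varepsilon\to0$. So $u$ is a global
maximizer of the Lagrangian, with no convexity assumption on the data.

This fails for a trivial filtration. Take $\dot x=u\in[-1,1]$, $\bar x_0=0$, $f=0$,
$g=\cos$ and $h(x)=x$. Then $u=0$ is optimal, but $\fp_0\cos x+\fp_1x$ has no local
maximum at $0$ when $\fp\ne0$ and $\fp_0\le0$.
\end{remark}

\section{Proof of the Rough Stochastic PMP}\label{sec:rough}

\begin{assumption}\label{ass:rough}
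The driver $\mbB$ is an enhanced Gaussian process, and $\mbB|_{[0,t]}$ is
$\F_t$-measurable for each $t$. Conditions (a)--(c) of Assumption~\ref{ass:main}
hold with $\mbb$ in place of $b$.
\end{assumption}

Two steps change. First, the increment formula must be proved pathwise. We do so
with one estimate for linear RDEs, applied to the difference of two states through
averaged coefficients; the same device is used for rough SDEs in \cite{FHTZ2026}.
Second, the assumption allows $B=0$ and a trivial filtration, where
Lemma~\ref{lem:convex} is false by Remark~\ref{rem:global}. To cover such cases, we
find the multipliers by the classical method of rapid switching and Brouwer's
theorem (see \cite{Gamkrelidze1978}).

All pathwise solutions below are measurable, and the states are adapted. Indeed,
the pairs $(\omega,y)\in\Omega\times C([0,t],\R^n)$ for which $y$ solves
\eqref{eq:rough} on $[0,t]$ form an $\F_t\otimes\mathrm{Borel}$ set, since
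variations can be computed over countably many partitions and rough integrals are
limits of sums. By uniqueness this set is a graph, and the measurable projection
theorem applies because $\F_t$ is complete. The same argument works for the adjoint
on $[0,T]$.

\subsection{A linear estimate}

Fix $\omega$. For a controlled path $Y$ on a short interval $I$, put
\[
\|Y\|_I=\|Y\|_\infty+\|Y'\|_\infty+\|Y'\|_\kappa+\|R^Y\|_{\kappa/2}.
\]
In this subsection, all norms are taken on $I$. The definition of $R^Y$ and the
identity $R^{YZ}_{s,t}=Y_sR^Z_{s,t}+R^Y_{s,t}Z_s+Y_{s,t}Z_{s,t}$ give
\begin{equation}\label{eq:algebra}
\|Y\|_\kappa\le\alpha\|Y'\|_\infty+\|R^Y\|_{\kappa/2},\qquad
\|YZ\|_I\le C\|Y\|_I\|Z\|_I .
\end{equation}
If $\dd Z=a\dd t+Y\dd\mbB$, then \ref{R:sew} gives
\begin{equation}\label{eq:sewing}
\|R^Z\|_{\kappa/2}\le\int_I|a|\dd t+C\alpha\|Y\|_I,\qquad
\Big|\int_IY\dd\mbB\Big|\le C\|Y\|_I .
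\end{equation}
These constants do not depend on $\alpha\le1$.

\begin{lemma}[Linear estimate]\label{lem:linear}
For each $K$, there are deterministic $\alpha$ and $C$ with the following property.
Let $x,y$ be the states of any two controls, let $\Sigma_t=F(t,x_t,y_t)$ with
$\|F\|_{C^2_b}\le K$, and let $I$ be short. Then $\|\Sigma\|_I\le C$. Moreover, if
$\dd Z=(AZ+a)\dd t+\Sigma Z\dd\mbB$ with $|A|\le K$, then
\begin{equation}\label{eq:linear}
\|Z\|_I\le e^{CN}\Big(|Z_\tau|+\int_0^T|a|\dd t\Big)\qquad\text{for every }\tau\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
The path $w=(x,y)$ has bounded derivative $w'=(\sigma(\cdot,x),\sigma(\cdot,y))$.
Comparing $F(t,w_t)$ with $F(s,w_s+w'_sB_{s,t})$ gives
\[
|R^\Sigma_{s,t}|\le C\big(|t-s|+|R^w_{s,t}|+|B_{s,t}|^2\big).
\]
Also, $\Sigma'_t$ is a bounded Lipschitz function of $(t,w_t)$. With
\eqref{eq:algebra}, this yields $\|\Sigma\|_I\le C(1+\|R^w\|_{\kappa/2})$. The same
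bound holds for $w'$ in place of $\Sigma$, so \eqref{eq:sewing} gives
$\|R^w\|_{\kappa/2}\le C\alpha(1+\|R^w\|_{\kappa/2})$. For small $\alpha$ we get
$\|R^w\|_{\kappa/2}\le1$, and hence $\|\Sigma\|_I\le C$.

Next let $\nu=\|Z\|_\infty+\|R^Z\|_{\kappa/2}$. Since $Z'=\Sigma Z$, we have
$\|Z'\|_\infty\le C\nu$, then $\|Z\|_\kappa\le C\nu$, and then $\|Z\|_I\le C\nu$.
For $s\in I$, \eqref{eq:algebra} and \eqref{eq:sewing} now give
\[
\nu\le|Z_s|+\alpha\|Z'\|_\infty+2\|R^Z\|_{\kappa/2}
\le|Z_s|+2\int_I|a|\dd t+C\alpha\nu .
\]
For small $\alpha$ it follows that $\|Z\|_I\le C(|Z_s|+\int_I|a|\dd t)$. Iterating
this bound over the at most $N$ short intervals between $\tau$ and $s$ proves
\eqref{eq:linear}.
\end{proof}

Fix $K$ large enough for the coefficients used below, whose bounds depend only on
the data. This fixes $\alpha$ and $N$. The lemma and \eqref{eq:sewing} give
$|x^v_T-\bar x_0|\le CN$, so \eqref{eq:J} is well defined. Fix an optimal pair
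$(x,u)$; it satisfies \eqref{eq:opt}.

\subsection{Adjoint process and increment formula}

For $\lambda\in\R^{1+r}$, let $\mbp^\lambda$ solve (i) and (ii) of
Theorem~\ref{thm:rough} with $\lambda$ in place of $\fp$. To see that it exists and
is unique, note that the equation for the pair $(\mbp^\lambda,\lambda_0)$ is a
homogeneous linear RDE. By \ref{R:lin}, it defines a linear map from initial to
terminal values. This map is injective by \eqref{eq:linear} with $\tau=T$, hence
bijective. Thus $\mbp^\lambda$ is linear in $\lambda$, and
\begin{equation}\label{eq:pbound}
\|\mbp^\lambda\|_I\le e^{CN}|\lambda|\qquad\text{on every short interval } I.
\end{equation}
In particular, $\mbp^\lambda\in L^2(\Omega,C([0,T],\R^n))$ by \ref{R:cll}. For
$v\in\U$, define a bounded measurable function $\gamma^v:[0,T]\to\R^{1+r}$ and a
vector $D(v)$ by
\[
\lambda\cdot\gamma^v(t)=\E\big[\mbH(t,x_t,v_t,\mbp^\lambda_t,\lambda_0)
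-\mbH(t,x_t,u_t,\mbp^\lambda_t,\lambda_0)\big],\qquad D(v)=\int_0^T\gamma^v(t)\dd t .
\]

\begin{lemma}[Rough increment formula]\label{lem:increment:rough}
Let $v,w\in\U$ agree outside $E\times\Omega$, where $E\subseteq[0,T]$ is a Borel set
of measure $\varepsilon$. Then $|J(v)-J(w)|\le C\varepsilon$. If $w=u$, then
$|J(v)-J(u)-D(v)|\le C\varepsilon^2$.
\end{lemma}

\begin{proof}
The difference $\delta=x^v-x^w$ solves
$\dd\delta=(A\delta+a)\dd t+\Sigma\delta\dd\mbB$ with $\delta_0=0$, where
\[
A_t=\int_0^1\nabla\mbb(t,x^w_t+\theta\delta_t,v_t)\dd\theta,\qquad
\Sigma_t=\int_0^1\nabla\sigma(t,x^w_t+\theta\delta_t)\dd\theta,
\]
and $a_t=\mbb(t,x^w_t,v_t)-\mbb(t,x^w_t,w_t)$. Since $|a|\le C\one_E$,
\eqref{eq:linear} gives $\|\delta\|_I\le e^{CN}\varepsilon$ on every short interval.
With \ref{R:cll}, this proves the first claim.

Now let $w=u$, $y=x^v$ and $|\lambda|=1$. Taylor's formula gives
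\[
\sigma^j(t,y_t)-\sigma^j(t,x_t)-\nabla\sigma^j(t,x_t)\delta_t=\Theta^j_t[\delta_t,\delta_t],
\qquad\Theta^j_t=\int_0^1(1-\theta)\nabla^2\sigma^j(t,x_t+\theta\delta_t)\dd\theta .
\]
Because $\sigma\in C^4_b$, the path $\Theta^j$ is a $C^2_b$ function of
$(t,x_t,y_t)$, so $\|\Theta^j\|_I\le C$. The product rule \ref{R:prod} for
$\mbp^\lambda\cdot\delta$, rearranged as in Lemma~\ref{lem:increment}, gives
\[
\lambda\cdot\big(J(v)-J(u)-D(v)\big)
=\E\Big[\cR+\sum_j\int_0^T\mbp^\lambda\cdot\Theta^j[\delta,\delta]\dd\mbB^j\Big].
\]
Here $\cR$ is given by \eqref{eq:remainder}, with $E$ in place of $I$, $\lambda$ in
place of $\fp$, and $H_t(y,a)=\mbH(t,y,a,\mbp^\lambda_t,\lambda_0)$. It satisfies
\eqref{eq:remainder:bound} with $p=\mbp^\lambda$ and $q=0$, so
$|\cR|\le e^{CN}\varepsilon^2$. By \eqref{eq:algebra}, \eqref{eq:sewing} and
\eqref{eq:pbound}, each of the at most $N$ short intervals contributes at most
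$e^{CN}\varepsilon^2$ to the rough integral. Now \ref{R:cll} gives the second claim.
\end{proof}

\subsection{Proof of the rough PMP}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
\textbf{Step 1: Multipliers.}
We claim that the convex cone generated by $e_0$ and the vectors $D(v)$, $v\in\U$,
is not all of $\R^{1+r}$. Suppose that it is. Represent each of the vectors
$\pm e_0,\dots,\pm e_r$ in the cone, and split the coordinates of $z\in\R^{1+r}$
into positive and negative parts. This gives controls $v^1,\dots,v^k$ and continuous
functions $s,\eta_1,\dots,\eta_k\ge0$ with
\[
z=s(z)e_0+\sum_{l=1}^k\eta_l(z)D(v^l).
\]
Restrict $z$ to the closed unit ball, and take $\varepsilon>0$ with
$\varepsilon\eta_l\le1/k$ there for all $l$. Cut $[0,T]$ into $L$ equal cells, and
each cell into $k$ equal parts. Let $w^z\in\U$ equal $v^l$ on the initial segment of
length $\varepsilon\eta_l(z)T/L$ of the $l$-th part of every cell, and $u$
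elsewhere.

The control $v^l$ is used on a fraction $\varepsilon\eta_l(z)$ of each cell. So if
$\gamma^l_L$ is the step function of cell averages of $\gamma^{v^l}$,
Lemma~\ref{lem:increment:rough} gives
\[
\Big|J(w^z)-J(u)-\varepsilon\sum_l\eta_l(z)D(v^l)\Big|
\le C'\varepsilon^2+\sum_l\|\gamma^{v^l}-\gamma^l_L\|_{L^1[0,T]},
\]
with $C'$ independent of $z$, $\varepsilon$ and $L$. The last sum tends to $0$ as
$L\to\infty$. Choose $\varepsilon$ small and then $L$ large, so that the right side
is at most $\varepsilon/2$. Then
\[
\Xi(z)=s(z)e_0+\varepsilon^{-1}\big(J(w^z)-J(u)\big)
\]
satisfies $|\Xi(z)-z|\le\frac12$. It is continuous by the first claim of
Lemma~\ref{lem:increment:rough}. By Brouwer's theorem, the self-map
$z\mapsto z-\Xi(z)-\frac12e_0$ of the ball has a fixed point $z$. There,
$J(w^z)=J(u)-\varepsilon(\frac12+s(z))e_0$, which contradicts \eqref{eq:opt}.

The cone therefore lies in a half-space. That is, some $\fp\ne0$ satisfies
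$\fp_0\le0$ and $\fp\cdot D(v)\le0$ for all $v\in\U$. Rescale so that
$\fp_0\in\{-1,0\}$. Then $\mbp=\mbp^\fp$ satisfies (i) and (ii).

\textbf{Step 2: Maximality condition.}
Let $\bar p_t=\E[\mbp_t\mid\F_t]$ and
\[
\Delta_t(a)=\mbH(t,x_t,a,\bar p_t,\fp_0)-\mbH(t,x_t,u_t,\bar p_t,\fp_0).
\]
The expression defining $\fp\cdot\gamma^v(t)$ is affine in $\mbp_t$, with bounded
$\F_t$-measurable coefficients. Hence
$\E\int_0^T\Delta_t(v_t)\dd t=\fp\cdot D(v)\le0$ for all $v\in\U$. This is
\eqref{eq:integral}, and the argument following that inequality gives (iii).
\end{proof}

\end{document}
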